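\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning the Minimum Cut Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online minimum cut, in which a learner repeatedly divides $n$ vertices into two non-empty groups before seeing the edge weights. There are exponentially many cuts, and existing regret bounds grow polynomially with $n$. We show that for graphs and hypergraphs the minimax regret is $\Theta(\sqrt{L\ln n}+\ln n)$ when the best cut has loss at most $L$. For graphs we find the leading constant and attain the optimal order in polynomial time. For arbitrary symmetric submodular losses we give a polynomial-time algorithm with regret $O(\sqrt{T}\ln n)$ after $T$ steps, and show that the minimax regret over long horizons is $\Theta(\sqrt{T\ln n})$. Without symmetry it is known to be $\Theta(\sqrt{nT})$.
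\end{abstract}

\section{Introduction}

We study the online version of the \emph{global minimum cut} problem. At each step a learner divides $n$ vertices into two non-empty groups, a graph of total weight at most one is revealed, and the learner pays the weight of the edges joining the groups. The aim is to do nearly as well over $T$ steps as the best fixed cut. Treating each cut as an expert gives regret $O(\sqrt{nT})$, or $O(\sqrt{nL}+n)$ when the best cut has loss at most $L$. The question we address is whether this polynomial dependence on $n$ is necessary.

For a concrete instance, suppose that an operator must move some, but not all, of the machines in a cluster to an isolated maintenance network each night. Any job that needs machines on both sides is disrupted, and the night's jobs are not known in advance. When each job uses two machines the loss is a graph cut, and when jobs may use any number of machines it is a hypergraph cut. If the cost of a disrupted job is instead an increasing concave function of the number of its machines on its smaller side, the loss is a more general symmetric submodular function. A bound of $\sqrt{nT}$ says nothing until there have been more nights than there are machines.

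There is some reason to hope for better, since a connected graph has only polynomially many cuts of nearly minimum weight. However, the learner does not know the final graph, and the list of nearly minimum cuts changes as edges arrive. Moreover, exponentially many cuts are tied at the start, and in a hypergraph they can stay tied for ever. Indeed, Hedge has regret linear in $n$ on a path. If the cut is required to separate two given vertices then every algorithm has regret $\Omega(\sqrt{nT})$.

We show that the true dependence on $n$ is logarithmic. For graphs and hypergraphs we obtain exactly the bound that Hedge would have with $\binom n2$ experts (Theorem~\ref{thm:cuts}). This is optimal up to a constant factor for all $n$ and $L\ge1$, and for graphs the leading constant is also optimal (Theorem~\ref{thm:lower}). For all symmetric submodular losses, a truncated form of exponential weights with a bias towards small sets has regret $O(\sqrt{T}\ln n)$ and runs in polynomial time (Theorem~\ref{thm:biased}). When $T$ is large compared with $n$ we sharpen this to $(1+o(1))\sqrt{T\ln n}$, which is of optimal order (Theorem~\ref{thm:long}).

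\subsection{Related Work}

Three lines of work are relevant. The first is online optimisation over combinatorial sets. The $O(\sqrt{nL}+n)$ bound above is that of \citet{FS97}. \citet{KV05} turn an offline solver for a linear problem such as minimum cut into an online algorithm whose regret is polynomial in the size of the problem. \citet{HK12} show that the minimax regret of online submodular minimisation is $\Theta(\sqrt{nT})$, and \citet{JB11} add combinatorial constraints. \citet{BD20} study online minimum cut itself. They analyse the competitive ratio and non-stationary regret, and refer to the general submodular results for regret against a fixed cut. We know of no earlier bound for global cuts, or for symmetric submodular losses, that improves on the general ones.

The second seeks regret bounds that do not involve the number of experts. Quantile bounds \citep{CFH09} are useful when a large fraction of the experts are good. \citet{GCGM13} and \citet{HK16} count the distinct experts that ever lead, and \citet{CM17} cover the experts' loss sequences. Our Lemma~\ref{lem:few} instead counts the experts that are close to the leader \emph{at the same time}. It uses a shifted entropy regulariser of the kind employed by \citet{BCNS12}. \citet{AL19} exploit the fact that the lazy subgradient method gives no weight to an expert that trails by more than a certain gap, and they bias the cumulative losses to control its behaviour near ties. Sections~\ref{sec:gap} and~\ref{sec:bias} use both of these devices.

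The third concerns the structure of minimum cuts. The number $\binom n2$, and its analogue for $k$-cuts, come from the analysis of random contraction by \citet{KS96}. Related processes are used for network reliability by \citet{K99} and for hypergraphs by \citet{GKP17}. Section~\ref{sec:contract} turns this analysis into a potential function for online learning. Running a noise-free learner on subsequences of the data is also the idea behind the reduction of \citet{BPS09}. Sets whose value is smaller than that of all their subsets are known to form a laminar family \citep[see][]{N10}, and Lemma~\ref{lem:count} can be viewed as a robust substitute for this fact. Finally, Section~\ref{sec:long} relies on the decomposition theory of \citet{CE80}.

\section{Preliminaries}

Let $V$ be a set of $n\ge3$ vertices and let $\A$ be a finite set of actions. Unless we say otherwise $\A$ is the set of \emph{cuts}, meaning the subsets $S$ of $V$ other than $\emptyset$ and $V$. At step $t=1,\dots,T$ we choose a distribution $p_t$ on $\A$, observe a function $f_t:\A\to[0,1]$ and pay the expected loss $\ip{p_t}{f_t}=\sum_{S}p_t(S)f_t(S)$. Writing $F_t=f_1+\dots+f_t$, the regret is
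\[
\R_T=\sum_{t=1}^T\ip{p_t}{f_t}-L^*,\qquad L^*=\min_{S\in\A}F_T(S).
\]
In all our algorithms $p_t$ is determined by $f_1,\dots,f_{t-1}$, and the upper bounds hold for every loss sequence. We assume that a number $L>0$ with $L^*\le L$ is known, for example $L=T$. Lemma~\ref{lem:doubling} in the Appendix removes this assumption at the cost of a constant factor. Running times count arithmetic operations, including $\exp$ and $\ln$, and evaluations of the $f_t$.

We say that $S$ \emph{splits} $X\subseteq V$ when $X$ meets both $S$ and $V\setminus S$. We consider four classes of loss. A \emph{hypergraph loss} has the form
\[
f_t(S)=\sum_{X:\ S\text{ splits }X}w_t(X),\qquad w_t\ge0,\qquad \sum_X w_t(X)\le1,
\]
and it is a \emph{graph loss} when $w_t$ is supported on pairs. A \emph{symmetric submodular} loss is a function $f:2^V\to[0,1]$ with $f(S)=f(V\setminus S)$ and $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$. Applying the last inequality to $A$ and $V\setminus B$ gives
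\begin{equation}\label{eq:posi}
f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A).
\end{equation}
We call $f$ \emph{posimodular} when \eqref{eq:posi} holds for all $A,B\in\A$ whose two differences are non-empty. Thus graph losses are hypergraph losses, these are symmetric submodular, and these in turn are posimodular.

The last definition makes sense whenever $\A$ is \emph{hereditary}, that is, a non-empty family of non-empty subsets of $V$ which contains every non-empty subset of each of its members. The cuts form such a family. So do the cuts obeying a cardinality, knapsack or matroid independence constraint, which \citet{GS13} study offline.

Recall that Hedge with learning rate $\eta$ plays $p_t(S)\propto e^{-\eta F_{t-1}(S)}$. With $M$ actions, Hoeffding's lemma bounds its regret by
\begin{equation}\label{eq:hedge}
\frac{\ln M}{\eta}+\frac{\eta}{8}\sum_{t}(\max f_t-\min f_t)^2 ,
\end{equation}
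see \citet[Section 2.2]{CL06}. For cuts $\ln M$ is of order $n$, and the next example shows that Hedge really does pay this much.

\begin{example}\label{ex:path}
Let $V=\{1,\dots,n\}$ and $T=n-2$, and at step $t$ reveal the single edge $\{t,t+1\}$. The cut $\{n\}$ has zero loss. Vertex $t+1$ is untouched before step $t$, so moving it to the other side preserves $F_{t-1}$ and changes whether the new edge is split. Hence the sets that split this edge carry half of the total weight of all subsets of $V$, and discarding $\emptyset$ and $V$ only increases that fraction. Hedge therefore has $\R_T\ge(n-2)/2$ for every choice of learning rates.
\end{example}

\section{Gap Property of Truncated Exponential Weights}\label{sec:gap}

We first construct an algorithm that is unaffected by actions far behind the leader, however many of them there are. In this section $\A$ is any finite set. Fix a gap $\delta>0$ and an integer $N\ge1$, and put $\Lambda=\ln(N+1)$ and $\eta=\Lambda/\delta$. Given a bias $G_0:\A\to\mathbb{R}$, let $G_t=G_0+F_t$ and select
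\begin{equation}\label{eq:update}
p_{t+1}(S)=\frac1N\max\Big\{0,\ e^{\eta(\tau_t-G_t(S))}-1\Big\},
\end{equation}
where $\tau_t$ is chosen to make the weights sum to one. We call $S$ a \emph{near-leader} of a function $G$ when $G(S)<\min G+\delta$.

\begin{lemma}[Truncation Gap]\label{lem:gap}
The number $\tau_t$ is unique and satisfies $\min G_t<\tau_t\le\min G_t+\delta$. It is non-decreasing in $t$, and $p_{t+1}$ is supported on the near-leaders of $G_t$.
\end{lemma}
\begin{proof}
As a function of $\tau_t$ the total weight is continuous, vanishes up to $\min G_t$ and increases strictly thereafter. At $\min G_t+\delta$ a minimiser of $G_t$ alone has weight $(e^{\Lambda}-1)/N=1$. This gives uniqueness and the two bounds. The total weight is non-increasing in each $G_t(S)$, and $G_t\ge G_{t-1}$, so $\tau_t\ge\tau_{t-1}$. Finally, $p_{t+1}(S)>0$ only if $G_t(S)<\tau_t$.
\end{proof}

An action can gain weight only when $\tau_t$ rises, and by Lemma~\ref{lem:gap} the threshold $\tau_t$ rises no faster overall than the loss of the leader. When the support is small this limits the total movement of the weights, which leads to the following bound.

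\begin{lemma}[Few Near-Leaders]\label{lem:few}
Suppose that each of $G_1,\dots,G_T$ has at most $N$ near-leaders. Then update \eqref{eq:update} satisfies
\[
\sum_{t=1}^T\ip{p_t}{f_t}\le\Big(1+\frac{2\Lambda}{\delta}\Big)D,\qquad\text{where } D=\min G_T-\min G_0+\delta .
\]
\end{lemma}
\begin{proof}
For a distribution $p$ on $\A$ let
\[
\Psi(p)=\frac1\eta\sum_{S}\int_0^{p(S)}\ln(1+Nx)\,dx .
\]
This function is convex and $0\le\Psi(p)\le\Lambda/\eta=\delta$. At $p=p_{t+1}$ the partial derivative of $\ip{p}{G_t}+\Psi(p)$ with respect to $p(S)$ equals $\tau_t$ on the support and is at least $\tau_t$ elsewhere. Hence $p_{t+1}$ attains $\Phi_t=\min_p\{\ip{p}{G_t}+\Psi(p)\}$. It follows that
\[
\Phi_t=\ip{p_{t+1}}{G_{t-1}}+\Psi(p_{t+1})+\ip{p_{t+1}}{f_t}\ge\Phi_{t-1}+\ip{p_{t+1}}{f_t}.
\]
Since $\min G_t\le\Phi_t\le\min G_t+\delta$, summing gives
\begin{equation}\label{eq:btl}
\sum_{t=1}^T\ip{p_{t+1}}{f_t}\le\Phi_T-\Phi_0\le D .
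\end{equation}

Now let $S$ be in the support of $p_{t+1}$. Using $G_{t-1}\le G_t$,
\[
p_t(S)+\frac1N\ge\frac1N e^{\eta(\tau_{t-1}-G_t(S))}
=\Big(p_{t+1}(S)+\frac1N\Big)e^{-\eta(\tau_t-\tau_{t-1})},
\]
and so $p_{t+1}(S)-p_t(S)\le\eta(\tau_t-\tau_{t-1})(p_{t+1}(S)+1/N)$. The support has at most $N$ elements and no action outside it gains weight. The total variation distance between $p_t$ and $p_{t+1}$ is therefore at most $2\eta(\tau_t-\tau_{t-1})$. As $f_t$ takes values in $[0,1]$,
\begin{equation}\label{eq:move}
\sum_{t=1}^T\ip{p_t-p_{t+1}}{f_t}\le\frac12\sum_{t=1}^T\|p_t-p_{t+1}\|_1\le2\eta(\tau_T-\tau_0)\le2\eta D .
\end{equation}
Adding \eqref{eq:btl} and \eqref{eq:move} completes the proof.
\end{proof}

With no bias and $\delta=\sqrt{L\Lambda}$, Lemma~\ref{lem:few} gives $\R_T\le3\sqrt{L\Lambda}+2\Lambda$. This is the usual order of regret for $N$ experts, although the identities of the near-leaders may change any number of times. For cuts, however, the hypothesis can fail badly.

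\begin{example}\label{ex:tie}
At every step reveal the single hyperedge $X=V$. Then $F_t(S)=t$ for every cut $S$. Without a bias all $2^n-2$ cuts are near-leaders at all times, whatever the value of $\delta$.
\end{example}

\section{Biased Truncated Weights}\label{sec:bias}

\subsection{Learning with Posimodular Losses}

Inequality \eqref{eq:posi} says that when two good sets overlap, their differences are on average at least as good. The differences are also smaller. If we charge each set for its size, then many overlapping near-leaders would produce a set that beats the leader, which is impossible. The charge only has to detect a change of size by a constant factor, so it can be logarithmic. We take
\begin{equation}\label{eq:bias}
G_0(S)=2\delta\ln|S| .
\end{equation}

\begin{lemma}[Counting Near-Leaders]\label{lem:count}
Let $\A$ be hereditary and let $F:\A\to\mathbb{R}$ be posimodular. Then $G=G_0+F$ has fewer than $8n/q$ near-leaders of each size $q$.
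\end{lemma}
\begin{proof}
Let $A_1,\dots,A_m$ be the near-leaders of size $q$, with $m\ge1$. Every non-empty $B\subseteq A_i$ belongs to $\A$, so $G(A_i)<G(B)+\delta$. That is,
\begin{equation}\label{eq:subset}
F(B)-F(A_i)>2\delta\ln\frac{q}{|B|}-\delta .
\end{equation}
For $i\ne j$ the sets $A_i\setminus A_j$ and $A_j\setminus A_i$ have the same size $d\ge1$. Apply \eqref{eq:subset} to both and use \eqref{eq:posi} to get $0>4\delta\ln(q/d)-2\delta$. Thus $d>q/\sqrt e>q/2$, and so
\begin{equation}\label{eq:overlap}
|A_i\cap A_j|<q/2\qquad\text{for all } i\ne j.
\end{equation}

We now remove the overlaps. Start with $B_i=A_i$ and call $B_i$ \emph{large} while $|B_i|>q/2$. As long as two large sets $B_i$ and $B_j$ with $i\neq j$ intersect, replace them simultaneously by $B_i\setminus B_j$ and $B_j\setminus B_i$. We always have $B_i\subseteq A_i$, so by \eqref{eq:overlap} both new sets are non-empty. By \eqref{eq:posi} the sum $\sum_iF(B_i)$ does not increase. The process stops because $\sum_i|B_i|$ decreases.

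Suppose that $r$ of the final sets are not large. Summing \eqref{eq:subset} over the final sets gives
\[
0\ge\sum_{i=1}^m\big(F(B_i)-F(A_i)\big)>2\delta r\ln2-m\delta ,
\]
so $r<m/(2\ln 2)<3m/4$. The other $m-r$ sets are pairwise disjoint and each has more than $q/2$ elements. Hence $m/4<m-r<2n/q$.
\end{proof}

Sums of posimodular functions are posimodular, so Lemma~\ref{lem:count} supplies the hypothesis of Lemma~\ref{lem:few} at every step.

\begin{theorem}[Biased Truncated Weights]\label{thm:biased}
Use update \eqref{eq:update} with bias \eqref{eq:bias}, $\delta=\sqrt L$ and $N=9n^2-1$.
\begin{enumerate}
\item \emph{Regret.} For any hereditary family $\A$ and any posimodular losses,
\[
\R_T\le6\sqrt L\,\ln(3n)+8\ln^2(3n).
\]
\item \emph{Running Time.} When $\A$ is the set of all cuts and the losses are symmetric submodular, $p_t$ can be computed in time polynomial in $n$ and $t$.
\end{enumerate}
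\end{theorem}
\begin{proof}
By Lemma~\ref{lem:count} each $G_t$ has fewer than $8n^2\le N$ near-leaders. We have $\Lambda=2\ln(3n)\ge1+2\ln n$, $\min G_0\ge0$ and $\min G_T\le L^*+2\delta\ln n$. Hence $D\le L^*+\Lambda\delta$, and Lemma~\ref{lem:few} gives
\[
\R_T\le\Lambda\delta+\frac{2\Lambda L^*}{\delta}+2\Lambda^2\le3\Lambda\sqrt L+2\Lambda^2 .
\]
For the second part, $\ln|S|$ is a concave function of $|S|$ and so is submodular on the sets containing any fixed vertex. Lemma~\ref{lem:list} in the Appendix then lists the near-leaders of $G_{t-1}$. The support of $p_t$ is an initial segment of this list sorted by $G_{t-1}$. For each segment the normalisation is a linear equation in $e^{\eta\tau_{t-1}}$, so we can find the correct one by trying them all.
\end{proof}

In Example~\ref{ex:tie} the bias leaves only the $n$ single vertices as near-leaders. In Example~\ref{ex:path}, taking $L=1$ reduces the regret from linear in $n$ to $O(\ln^2n)$.

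\subsection{Discussion}

Since $\R_T\le T$ always holds, Theorem~\ref{thm:biased} with $L=T$ gives $\R_T=O(\sqrt T\ln n)$ for every $T$. Average regret $\epsilon$ is thus reached after $O(\epsilon^{-2}\ln^2n)$ steps, where the general submodular bound needs order $\epsilon^{-2}n$. By \eqref{eq:move}, a bound of the same order holds if the learner also pays the total variation distance between successive distributions, so unit switching costs can be included.

The proof needs the differences of two actions to be actions. This cannot be dispensed with, even for graph losses. The following example is essentially the lower bound of \citet{HK12}.

\begin{example}\label{ex:st}
Fix vertices $u$ and $v$ and allow only the sets that contain $u$ and not $v$. Let $T\ge n$. Devote $\lfloor T/(n-2)\rfloor$ steps to each other vertex $x$, and at each of these steps reveal $\{u,x\}$ or $\{v,x\}$ with equal probability. Every allowed set has expected loss $1/2$ at such a step. In hindsight the side of each $x$ can be chosen separately, which saves $\Omega(\sqrt{T/n})$ per vertex on average. Every learner therefore has expected regret $\Omega(\sqrt{nT})$.
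\end{example}

\section{Random Contraction}\label{sec:contract}

\subsection{Learning Hypergraph Cuts}

Theorem~\ref{thm:biased} pays one logarithm for the range of the bias and another for the number of near-leaders. For hypergraph losses a single logarithm is enough. To see why, suppose that the losses are single edges and that some cut has zero loss. When the edges seen so far form $c$ components, play one of the components uniformly at random. A new edge either costs nothing, or costs $2/c$ and reduces the number of components to $c-1$. The total loss is at most $\sum_{c=3}^n2/c\le2\ln n$.

When the best cut has positive loss we apply this rule to a random sample of the hyperedges, and favour the samples that leave many components. Fix $\varepsilon\in(0,1)$ and define random partitions $\Pi_0,\Pi_1,\dots$ of $V$ as follows. The blocks of $\Pi_0$ are the single vertices. At step $t$ at most one hyperedge is chosen, independently of the earlier choices, and $X$ is chosen with probability $\varepsilon w_t(X)$. We obtain $\Pi_t$ from $\Pi_{t-1}$ by merging all the blocks that meet the chosen hyperedge. Write $|\Pi|$ for the number of blocks of $\Pi$ and put
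\[
W(c)=\binom c2,\qquad Z_t=\E\,W(|\Pi_t|).
\]
At step $t$ the learner draws a partition $\Pi$ with probability
\begin{equation}\label{eq:contract}
\frac{\Pr(\Pi_{t-1}=\Pi)\,W(|\Pi|)}{Z_{t-1}}
\end{equation}
and plays a uniformly random block of $\Pi$. This block is a cut because $W(1)=0$, and $p_t$ is its distribution.

\begin{lemma}[Contraction Potential]\label{lem:potential}
For every $t\ge1$ and every cut $S$,
\[
(1-\varepsilon)^{F_t(S)}\le Z_t\le Z_{t-1}\big(1-\varepsilon\ip{p_t}{f_t}\big).
\]
\end{lemma}
\begin{proof}
The probability that $S$ splits none of the hyperedges chosen in the first $t$ steps is $\prod_{i\le t}(1-\varepsilon f_i(S))$. This is at least $(1-\varepsilon)^{F_t(S)}$, because $1-\varepsilon x\ge(1-\varepsilon)^x$ on $[0,1]$. On this event $S$ is a union of blocks of $\Pi_t$, so $W(|\Pi_t|)\ge1$. This proves the lower bound, and in particular shows that \eqref{eq:contract} is well defined.

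For the upper bound fix a partition $\Pi$ with $c\ge2$ blocks and a hyperedge $X$ meeting $s$ of them. Let $\rho(\Pi,X)$ be the probability that a uniformly random block splits $X$. If $s\le1$ then $\rho(\Pi,X)=0$ and merging changes nothing. If $s\ge2$ then $\rho(\Pi,X)=s/c$, merging leaves $c-s+1$ blocks, and
\begin{equation}\label{eq:ratio}
\frac{W(c-s+1)}{W(c)}=\frac{c-s+1}{c-1}\cdot\frac{c-s}{c}\le1-\rho(\Pi,X).
\end{equation}
Therefore
\[
\E\big[W(|\Pi_t|)\mid\Pi_{t-1}=\Pi\big]\le W(|\Pi|)\Big(1-\varepsilon\sum_Xw_t(X)\rho(\Pi,X)\Big).
\]
The partition with one block contributes zero to both $Z_{t-1}$ and $Z_t$. The sum over $X$ is the expected loss of a random block of $\Pi$, so averaging over $\Pi_{t-1}$ and using \eqref{eq:contract} gives the result.
\end{proof}

These are the two inequalities satisfied by the total weight in the analysis of Hedge by \citet{FS97}, here with initial weight $Z_0=\binom n2$. We obtain the same conclusion.

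\begin{theorem}[Regret for Cuts]\label{thm:cuts}
Let $B=\ln\binom n2$ and use rule \eqref{eq:contract} with $\varepsilon/(1-\varepsilon)=\sqrt{2B/L}$.
\begin{enumerate}
\item \emph{Hypergraphs.} For any hypergraph losses, $\R_T\le\sqrt{2LB}+B$.
\item \emph{Graphs.} For graph losses we may take $L=2T/n$, and then
\[
\R_T\le\sqrt{\frac{8T\ln n}{n}}+2\ln n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:potential} gives $(1-\varepsilon)^{L^*}\le\exp(B-\varepsilon\sum_t\ip{p_t}{f_t})$. Take logarithms and use $-\ln(1-\varepsilon)\le\varepsilon+\varepsilon^2/(2(1-\varepsilon))$. For every $\varepsilon\in(0,1)$ this yields
\begin{equation}\label{eq:untuned}
\R_T\le\frac{\varepsilon}{2(1-\varepsilon)}L^*+\frac B\varepsilon .
\end{equation}
The first part follows on writing $1/\varepsilon=1+(1-\varepsilon)/\varepsilon$. For graph losses $\sum_{v}F_T(\{v\})\le2T$, so $L^*\le2T/n$, and $B\le2\ln n$ gives the second part.
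\end{proof}

\subsection{Combining the Two Updates}

We can draw from \eqref{eq:contract} by rejection: simulate $\Pi_{t-1}$ and accept it with probability $W(|\Pi_{t-1}|)/W(n)$. This is fast while the minimum cut $\lambda_t=\min F_t$ is small. Once $\lambda_t$ is large, a graph has few near-leaders even without a bias. Specifically, \citet{KS96} show that a weighted graph with minimum cut $\lambda>0$ has at most $n^4$ bipartitions of weight at most $2\lambda$, and each of these corresponds to two sets $S$. We can therefore hand over to update \eqref{eq:update} at that point.

\begin{theorem}[Graphs in Polynomial Time]\label{thm:poly}
For graph losses there is an algorithm with $\R_T=O(\sqrt{L\ln n}+\ln n)$ that draws its cut at step $t$ in expected time polynomial in $n$ and $t$.
\end{theorem}
\begin{proof}
Take $N=2n^4$ and $\Lambda=\ln(N+1)$. Increase $L$ if necessary so that $L\ge\Lambda$, and put $\delta=\sqrt{L\Lambda}$ and $\varepsilon=\Lambda/(2\delta)\le1/2$.

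Use rule \eqref{eq:contract} at the steps $t$ with $\lambda_{t-1}<\delta$, and let $t_0$ be the last of them. By Lemma~\ref{lem:potential} each trial is accepted with probability $Z_{t-1}/W(n)\ge e^{-2\varepsilon\delta}/n^2=\Omega(n^{-6})$. By \eqref{eq:untuned} the loss in these steps is at most
\[
\lambda_{t_0}+\varepsilon L+\Lambda/\varepsilon\le\lambda_{t_0}+3\delta .
\]
If $t_0<T$, continue with update \eqref{eq:update}, using $F_{t_0}$ as the bias. For $t\ge t_0$ a near-leader of $F_t$ has weight less than $\lambda_t+\delta\le2\lambda_t$. So there are at most $N$ of them, and Lemma~\ref{lem:list} lists them. By Lemma~\ref{lem:few} the remaining loss is at most
\[
\Big(1+\frac{2\Lambda}{\delta}\Big)(L^*-\lambda_{t_0}+\delta)\le L^*-\lambda_{t_0}+5\delta .
\]
In either case $\R_T\le8\delta$.
\end{proof}

\subsection{More Than Two Parts}\label{sec:kcut}

In the minimum $k$-cut problem an action is a partition of $V$ into $k$ non-empty parts, where $2\le k<n$. Its loss is the weight of the hyperedges that meet more than one part. We use rule \eqref{eq:contract} with
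\[
W(c)=\frac1k\binom c{k-1}\binom{c-1}{k-1},
\]
which vanishes for $1\le c<k$ and is at least one for $c\ge k$. Having drawn $\Pi$, we choose $k-1$ of its blocks uniformly at random as parts and merge the others to form the last part.

A hyperedge meeting $s\ge2$ blocks escapes being cut exactly when none of those blocks is chosen. This has probability
\[
\binom{c-s}{k-1}\Big/\binom c{k-1}\ \ge\ \frac{W(c-s+1)}{W(c)},
\]
which is the analogue of \eqref{eq:ratio}. If a given $k$-cut cuts none of the chosen hyperedges then $|\Pi_t|\ge k$. So Lemma~\ref{lem:potential} and the first part of Theorem~\ref{thm:cuts} hold with the same proofs and
\[
B=\ln W(n)\le2(k-1)\ln\frac{en}{k-1}.
\]
For graph losses, isolating the $k-1$ vertices of least total degree shows that $L^*\le2(k-1)T/n$.

\section{Symmetric Submodular Losses over Long Horizons}\label{sec:long}

A general symmetric submodular loss has no hyperedges to contract. We can nevertheless recover the order of Theorem~\ref{thm:cuts} when $T$ is large. The idea is that while all the cuts remain nearly tied they must have nearly equal losses at almost every step, so choosing among them is cheap. Once they separate, the good ones have enough structure to let us merge vertices.

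For a partition $\Pi$, a \emph{$\Pi$-cut} is a cut that is a union of blocks. We write $\osc_\Pi(f)$ for the largest value of $f$ on a $\Pi$-cut minus the smallest. Constants in $O_n(\cdot)$ may depend on $n$.

\begin{lemma}[No Cancellation]\label{lem:cancel}
There is a constant $C_n$ such that, whenever $|\Pi|\ge4$ and the $f_t$ are symmetric submodular,
\[
\sum_t\osc_\Pi(f_t)\le C_n\osc_\Pi\Big(\sum_tf_t\Big).
\]
\end{lemma}
\begin{proof}
First let $\Pi$ have exactly four blocks $Q_1,\dots,Q_4$. A symmetric $f$ is described on the $\Pi$-cuts by the seven numbers $a_i=f(Q_i)$, $x=f(Q_1\cup Q_2)$, $y=f(Q_1\cup Q_3)$ and $z=f(Q_1\cup Q_4)$. Submodularity makes the following six linear forms non-negative:
\begin{gather*}
x+y-a_1-a_4,\qquad x+z-a_1-a_3,\qquad y+z-a_1-a_2,\\
x+y-a_2-a_3,\qquad x+z-a_2-a_4,\qquad y+z-a_3-a_4 .
\end{gather*}
If all six vanish then comparing the two rows shows that the $a_i$ are equal, and then $x=y=z=a_1$. So the sum of their absolute values is a norm on $\mathbb{R}^7$ modulo constants, as is $\osc_\Pi$. By equivalence of norms there is an absolute constant $C$ with $\osc_\Pi(f)\le C\,J(f)$ for every symmetric submodular $f$, where $J(f)=4(x+y+z)-3\sum_ia_i$ is the sum of the six forms. Since $J$ is linear and $J\le12\osc_\Pi$,
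\[
\sum_t\osc_\Pi(f_t)\le C\,J\Big(\sum_tf_t\Big)\le12C\osc_\Pi\Big(\sum_tf_t\Big).
\]
In general, any two $\Pi$-cuts are both cuts of some four-block coarsening of $\Pi$. Summing the last inequality over these coarsenings gives the result with $C_n=12C\cdot4^n$.
\end{proof}

Two cuts $A$ and $B$ \emph{cross} when $A\cap B$, $A\setminus B$, $B\setminus A$ and $V\setminus(A\cup B)$ are all non-empty. A family of cuts is \emph{closed} when it contains the complement of each member, and the intersection and union of any two crossing members. A $\Pi$-cut is \emph{wide} when it and its complement each contain at least two blocks. We use the following known classification. Its three cases are usually called prime, brittle and semibrittle.

\begin{lemma}[\citealp{CE80}]\label{lem:ce}
Let $\C$ be a closed family of $\Pi$-cuts in which every wide member is crossed by some member. Then either $\C$ has no wide member, or $\C$ contains every wide $\Pi$-cut, or the wide members of $\C$ are the wide arcs of some cyclic ordering of the blocks.
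\end{lemma}

\begin{lemma}[Covering]\label{lem:cover}
Let $|\Pi|=c\ge4$ and let $\C$ be a closed family of $\Pi$-cuts that omits at least one $\Pi$-cut. Then there are $r\ge2$ strict coarsenings of $\Pi$, with $c_1,\dots,c_r\ge2$ blocks, such that every member of $\C$ is a cut of one of them and $\sum_i\binom{c_i}2\le\binom c2$.
\end{lemma}
\begin{proof}
Suppose that some wide $A\in\C$ is crossed by no member. Form one coarsening by merging the blocks inside $A$, and another by merging the blocks outside $A$. A cut that does not cross $A$ is a cut of one of these. Here $c_1+c_2=c+2$ and $3\le c_i\le c-1$, so by convexity $\binom{c_1}2+\binom{c_2}2\le3+\binom{c-1}2\le\binom c2$.

Otherwise Lemma~\ref{lem:ce} applies. Each block is the intersection of two crossing wide cuts, so in the second case $\C$ would contain every $\Pi$-cut. In the other two cases all members of $\C$ are arcs of one cyclic ordering, and we take the $\binom c2$ partitions into two arcs.
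\end{proof}

We use Lemma~\ref{lem:cover} to divide a fixed population of sub-learners, which we call agents, among the possible coarsenings.

\begin{theorem}[Long Horizons]\label{thm:long}
For symmetric submodular losses and known $T$ there is an algorithm with
\[
\R_T\le\sqrt{T\ln n}+O_n(T^{1/3}).
\]
\end{theorem}
\begin{proof}
Put $H=T^{2/3}$ and $M(c)=c(c-1)-1$. Agents work in groups, and a group assigned to a partition with $c$ blocks has $M(c)$ members. Initially there is one group, assigned to the partition into single vertices. An agent that leaves its group without joining another is \emph{released}. It then runs a fresh copy of Hedge on all cuts, tuned so that its regret over the remaining steps is at most $\sqrt{nT}$.

A group assigned to $\Pi$ behaves as follows. If $|\Pi|=2$ it plays a block of $\Pi$ from then on. If $|\Pi|=3$ it immediately sends one agent to each of the three two-block coarsenings and releases the rest. If $|\Pi|\ge4$ it runs a fresh copy of Hedge on the $\Pi$-cuts with learning rate $H^{-1/2}$. It stops as soon as the sum $F$ of the losses seen by this copy has $\osc_\Pi(F)\ge H$. Throughout the run $\osc_\Pi(F)\le H+1$, so by \eqref{eq:hedge} and Lemma~\ref{lem:cancel} the regret of the run against the $\Pi$-cuts is $O_n(\sqrt H)$.

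When the run stops, let $e(S)$ be the amount by which $F(S)$ exceeds its minimum over $\Pi$-cuts. There are fewer than $2^n$ such cuts. Hence one of the intervals $(2^{-j-1}H,2^{-j}H]$ with $1\le j\le2^n$ contains no value $e(S)$. Write this interval as $(\theta,2\theta]$ and let $\C$ be the family of $\Pi$-cuts with $e(S)\le\theta$. For crossing members $A$ and $B$, submodularity gives $e(A\cap B)+e(A\cup B)\le2\theta$. Both terms are non-negative and neither lies in $(\theta,2\theta]$, so both are at most $\theta$. Together with symmetry this shows that $\C$ is closed. It omits a cut with $e(S)\ge H$, so Lemma~\ref{lem:cover} applies. The group sends $M(c_i)$ agents to the $i$th coarsening. Since $\sum_iM(c_i)\le c(c-1)-2<M(c)$, at least one agent is left over, and all such agents are released.

Let $S^*$ be a best cut in hindsight. We trace one agent through the groups, keeping $S^*$ a cut of its current partition. This holds initially, and it can be maintained when a three-block group divides. When a larger group divides and $S^*\in\C$, we follow a coarsening of which $S^*$ is a cut. When $S^*\notin\C$ we follow a released agent. The traced agent takes part in at most $n$ runs, and once in a two-block group it has the same losses as $S^*$. If it is never released, its regret is therefore $O_n(\sqrt H)$. If it is released, then $S^*$ lost more than $\theta$ against the best $\Pi$-cut during the last run. Its regret is then at most
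\[
O_n(\sqrt H)-2^{-2^n-1}H+\sqrt{nT}\le O_n(T^{1/3}),
\]
because the sum of the last two terms on the left is bounded above by a constant depending only on $n$.

Finally, we combine the $M(n)<n^2$ agents using Hedge. By \eqref{eq:hedge}, with the best learning rate, this adds at most $\sqrt{(T/2)\ln n^2}=\sqrt{T\ln n}$.
\end{proof}

The constant in the second term is doubly exponential in $n$. Theorem~\ref{thm:long} identifies the order of the minimax regret for long horizons, whereas Theorem~\ref{thm:biased} is the bound to use for moderate $T$.

\section{Lower Bounds}

We now show that the preceding bounds have the right order by drawing the losses at random. Let $\gamma_m$ be the expected maximum of $m$ independent standard normal variables. Recall that $\gamma_m=\Theta(\sqrt{\ln m})$ for $m\ge2$ and that $\gamma_m/\sqrt{2\ln m}\to1$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for every learner, even one that knows $T$ and $L$. The $o(1)$ terms refer to $T\to\infty$ with $n$ fixed.
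\begin{enumerate}
\item \emph{Small Losses.} For each integer $L\ge1$ and all large enough $T$, some graph losses with $L^*\le L$ force $\R_T\ge c_0(\sqrt{L\ln n}+\ln n)$.
\item \emph{Graphs.} For $k$-cuts with $2\le k\le n/2$, some graph losses force
\[
\R_T\ge\big(k\gamma_{\lfloor n/k\rfloor}-o(1)\big)\sqrt{T/n}.
\]
\item \emph{Hypergraphs.} Some hypergraph losses force $\R_T\ge c_0\min\{T,\sqrt{T\ln n}\}$ and $\R_T\ge(\gamma_{n-1}/2-o(1))\sqrt T$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case it is enough to bound the expected regret under the random losses.

For the first part take a star with $m=n-1$ edges. Reveal independent uniformly random edges up to the first step $\sigma$ at which every edge has appeared at least $L$ times, and use zero losses afterwards. Then $L^*\le L$. Every cut splits an edge of the star, so the learner's expected loss is at least $\E\min\{\sigma,T\}/m$, which tends to $\E\sigma/m$. To evaluate this, let the edges arrive according to independent Poisson processes of rate one. The gaps between arrivals have mean $1/m$ and are independent of $\sigma$. Hence $\E\sigma/m=\E\max_{i\le m}\Gamma_i$, where the $\Gamma_i$ are independent sums of $L$ standard exponential variables. Choosing the index with the largest first summand gives
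\[
\E\max_i\Gamma_i-L\ge\frac12+\dots+\frac1m=\Omega(\ln n).
\]
This suffices when $L<\log_2m$. When $L\ge\log_2m$, Lemma~\ref{lem:max} in the Appendix shows that the same quantity is also $\Omega(\sqrt{L\ln n})$.

For the second part reveal independent uniformly random edges of an $n$-cycle. Every $k$-cut cuts at least $k$ of its edges, so the learner's expected loss is at least $kT/n$. Conversely, any $k$ edges are exactly the edges cut by some $k$-cut. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ edges and take the least frequent edge in each. The edge counts, centred and divided by $\sqrt{T/n}$, converge in distribution to $(g_i-\bar g)_{i\le n}$, where the $g_i$ are independent standard normals with average $\bar g$. Their second moments are bounded, so the expected minima converge as well. Thus $\E L^*\le kT/n-(k\gamma_{\lfloor n/k\rfloor}-o(1))\sqrt{T/n}$.

For the third part fix a vertex $v_0$. At each step reveal one hyperedge that contains $v_0$ and contains each other vertex independently with probability $1/2$. Every cut separates some vertex from $v_0$, and so has expected loss at least $1/2$. The cuts $\{v\}$ with $v\ne v_0$ have independent fair losses in $\{0,1\}$. The expected regret is therefore at least half the expected maximum of $n-1$ independent sums of $T$ random signs. Lemma~\ref{lem:max} and the central limit theorem give the two bounds.
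\end{proof}

The first part matches Theorems~\ref{thm:cuts} and~\ref{thm:poly}. For $k=2$ the coefficient in the second part is asymptotic to $\sqrt{8\ln n}$. Hence the minimax regret for graph losses, divided by $\sqrt{8T\ln n/n}$, tends to one as first $T$ and then $n$ tend to infinity. For $2\le k\le n/2$, comparison with Section~\ref{sec:kcut} shows that the minimax regret for $k$-cuts over long horizons is $\Theta(k\sqrt{(T/n)\ln(n/k)})$. The third part matches Theorem~\ref{thm:long} up to a factor that tends to $\sqrt2$.

\section{Summary and Conclusions}

Although there are exponentially many cuts, learning the best one is only as hard as learning the best of polynomially many experts. The minimax regret for graphs and hypergraphs is $\Theta(\sqrt{L\ln n}+\ln n)$, and for symmetric submodular losses it is $\Theta(\sqrt{T\ln n})$ over long horizons. A logarithmic bias on the size of a set keeps the number of near-leaders polynomial for any posimodular loss. This gives regret $O(\sqrt T\ln n)$ at every horizon and under any hereditary constraint.

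Two gaps remain, each a factor of $\sqrt{\ln n}$. We have not shown that regret $O(\sqrt{T\ln n})$ is achievable for symmetric submodular losses at moderate horizons, or for posimodular losses. And although we attain the optimal order in polynomial time for graphs, our polynomial-time bound for hypergraphs is that of Theorem~\ref{thm:biased}.

\section*{Appendix}

We collect three routine facts in the forms used above. The first is the usual enumeration of good solutions by branching \citep{L72}.

\begin{lemma}[Listing Near-Leaders]\label{lem:list}
Let $G$ be a function on cuts that is submodular on $\{S:u\in S,\ v\notin S\}$ for all $u\ne v$. If $G$ has at most $N$ near-leaders, then they can be listed using a number of operations and evaluations of $G$ that is polynomial in $n$ and $N$.
\end{lemma}
\begin{proof}
Suppose that the sides of some vertices have been fixed. We can minimise $G$ over the cuts consistent with this assignment by trying every consistent choice of $u\in S$ and $v\notin S$. Each choice leaves an unconstrained submodular minimisation, which takes strongly polynomial time \citep{S00}. In particular we can compute $\min G$. Now assign the vertices one at a time, and abandon a branch when it has no consistent cut of value less than $\min G+\delta$. Every surviving branch leads to a near-leader, so only $O(nN)$ assignments are examined.
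\end{proof}

\begin{lemma}[Unknown Loss]\label{lem:doubling}
Let $a\ge2$. Suppose that for every $L\ge a^2$ some algorithm has regret at most $a\sqrt L$ on all sequences with $L^*\le L$. Then a single algorithm has regret $O(a\sqrt{L^*}+a^2)$ on all sequences.
\end{lemma}
\begin{proof}
In run $j=0,1,\dots$ start afresh with $L_j=2^ja^2$, and end the run once the smallest loss of an action within it exceeds $L_j-1$. That loss is then at most $L_j$, so the run has regret at most $a\sqrt{L_j}$. The smallest losses of the separate runs sum to at most $L^*$. If the last run has index $J$, the total regret is thus $O(a\sqrt{L_J})$. Either $J=0$, or $L_{J-1}-1<L^*$ and so $L_J\le2L^*+2$.
\end{proof}

This applies to Theorem~\ref{thm:biased} with $a=O(\ln n)$, and to Theorems~\ref{thm:cuts} and~\ref{thm:poly} with $a=O(\sqrt{\ln n})$.

\begin{lemma}[Maxima of Sums]\label{lem:max}
Let $m\ge2$ and $\ell\ge1$. Let $\xi_{ij}$, for $i\le m$ and $j\le\ell$, be independent and either all uniform signs or all standard exponentials minus one. Then
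\[
\E\max_{i\le m}\sum_{j\le\ell}\xi_{ij}\ge\tfrac14\sqrt{\ell d},\qquad\text{where } d=\min\{\ell,\lfloor\log_2m\rfloor\}.
\]
\end{lemma}
\begin{proof}
Take $d$ disjoint batches of $b=\lfloor\ell/d\rfloor\ge\ell/(2d)$ indices $j$. Hold a knock-out tournament among $2^d$ of the rows, in which each match of round $h$ is won by the row with the larger sum over batch $h$. By independence, the champion's sum over each batch is distributed as $\max\{Y,Y'\}$ for two independent batch sums $Y$ and $Y'$. Its entries outside the batches have mean zero.

The difference of two independent entries is symmetric and has mean absolute value one. Conditioning on the signs of these differences, Jensen's and Khintchine's inequalities give $\E|Y-Y'|\ge\sqrt{b/2}$. Since $\E\max\{Y,Y'\}=\frac12\E|Y-Y'|$, the champion's expected total is at least $d\sqrt{b/8}\ge\frac14\sqrt{\ell d}$.
\end{proof}

\begin{thebibliography}{21}

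\bibitem[Anderson and Leith(2019)]{AL19}
D.~Anderson and D.~J. Leith.
\newblock Learning the best expert efficiently.
\newblock arXiv:1911.04307, 2019.

\bibitem[Banerjee and Ding(2020)]{BD20}
A.~Banerjee and G.~Ding.
\newblock Online MinCut: Competitive and regret analysis.
\newblock arXiv:2004.12223, 2020.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
\newblock Agnostic online learning.
\newblock In \emph{Conference on Learning Theory}, 2009.

\bibitem[Buchbinder et~al.(2012)]{BCNS12}
N.~Buchbinder, S.~Chen, J.~Naor, and O.~Shamir.
\newblock Unified algorithms for online learning and competitive analysis.
\newblock In \emph{Conference on Learning Theory}, 2012.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[Chaudhuri et~al.(2009)]{CFH09}
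K.~Chaudhuri, Y.~Freund, and D.~Hsu.
\newblock A parameter-free hedging algorithm.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2009.

\bibitem[Cohen and Mannor(2017)]{CM17}
A.~Cohen and S.~Mannor.
\newblock Online learning with many experts.
\newblock arXiv:1702.07870, 2017.

\bibitem[Cunningham and Edmonds(1980)]{CE80}
W.~H. Cunningham and J.~Edmonds.
\newblock A combinatorial decomposition theory.
\newblock \emph{Canadian Journal of Mathematics}, 32(3):734--765, 1980.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire.
\newblock A decision-theoretic generalization of on-line learning and an application to boosting.
\newblock \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Ghaffari et~al.(2017)]{GKP17}
M.~Ghaffari, D.~R. Karger, and D.~Panigrahi.
\newblock Random contractions and sampling for hypergraph and hedge connectivity.
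\newblock In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2017.

\bibitem[Goemans and Soto(2013)]{GS13}
M.~X. Goemans and J.~A. Soto.
\newblock Algorithms for symmetric submodular function minimization under hereditary constraints and generalizations.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 27(2):1123--1145, 2013.

\bibitem[Gofer et~al.(2013)]{GCGM13}
E.~Gofer, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
\newblock Regret minimization for branching experts.
\newblock In \emph{Conference on Learning Theory}, 2013.

\bibitem[Hazan and Kale(2012)]{HK12}
E.~Hazan and S.~Kale.
\newblock Online submodular minimization.
\newblock \emph{Journal of Machine Learning Research}, 13:2903--2922, 2012.

\bibitem[Hazan and Koren(2016)]{HK16}
E.~Hazan and T.~Koren.
\newblock The computational power of optimization in online learning.
\newblock In \emph{ACM Symposium on Theory of Computing}, 2016.

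\bibitem[Jegelka and Bilmes(2011)]{JB11}
S.~Jegelka and J.~Bilmes.
\newblock Online submodular minimization for combinatorial structures.
\newblock In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala.
\newblock Efficient algorithms for online decision problems.
\newblock \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Karger(1999)]{K99}
D.~R. Karger.
\newblock A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem.
\newblock \emph{SIAM Journal on Computing}, 29(2):492--514, 1999.

\bibitem[Karger and Stein(1996)]{KS96}
D.~R. Karger and C.~Stein.
\newblock A new approach to the minimum cut problem.
\newblock \emph{Journal of the ACM}, 43(4):601--640, 1996.

\bibitem[Lawler(1972)]{L72}
E.~L. Lawler.
\newblock A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem.
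\newblock \emph{Management Science}, 18(7):401--405, 1972.

\bibitem[Nagamochi(2010)]{N10}
H.~Nagamochi.
\newblock Minimum degree orderings.
\newblock \emph{Algorithmica}, 56(1):17--34, 2010.

\bibitem[Schrijver(2000)]{S00}
A.~Schrijver.
\newblock A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
\newblock \emph{Journal of Combinatorial Theory, Series B}, 80(2):346--355, 2000.

\end{thebibliography}

\end{document}
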